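# Robust streaming algorithms for the frequency negative moments and other decreasing sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $g$ be nonnegative and nonincreasing, and let $g(f)=\sum g(|f_d|)$, summed over the nonzero frequencies of a stream with $\|f\|_1\le m$. Braverman and Chestnut found the space needed to approximate such sums when the stream is fixed in advance. We ask what they cost when an adversary chooses each update after seeing all earlier estimates. With insertions only, the cost is unchanged up to a factor $\mathrm{poly}(\epsilon^{-1}\log m)$. In the turnstile model, every negative moment $F_p$ becomes polynomially more expensive, for arbitrary algorithms. For every $g$ that decays no faster than $1/x$, we determine the space on streams of polynomial length to within $m^{o(1)}$. It is the largest support of a vector satisfying $g(f)\le g(1)|\mathrm{supp}(f)|^{1/3}$. For the harmonic mean, the space rises from $m^{1/2}$ to $m^{3/5}$.

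## 1 Introduction

A *turnstile stream* presents a vector $f\in\mathbb Z^n$, initially zero, by at most $N$ updates $(d,\delta)$. Each update adds the integer $\delta$ to the *frequency* $f_d$, which may become negative. The stream is *insertion-only* if always $\delta=1$. The negative moments are $F_p=\sum_{f_d\ne0}|f_d|^p$ for $p<0$, and $|\mathrm{supp}(f)|/F_{-1}$ is the harmonic mean of the nonzero $|f_d|$.

Braverman and Chestnut [6] showed that the space needed for these sums is governed by a bound $m$ on $\|f\|_1$. Their nearly optimal sketch is a random sample of the support, drawn once and kept to the end. Deletions cost only logarithmic factors.

We ask whether this remains true when the stream can react to the estimates. An adversary who watches the output gradually learns which items were sampled, and the sample is hard to replace. A new sample sees how frequencies change but not their values, and a negative moment depends on whether a value is $1$ or large.

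For $0\le p\le2$, adaptivity costs only a factor $\mathrm{poly}(\epsilon^{-1}\log N)$ [17, 18]. We show that this fails for every $p<0$, and we find the exact exponent for $-1\le p<0$. To our knowledge, these are the first frequency moments for which adaptivity provably costs a polynomial factor at constant accuracy, with no restriction on the algorithm.

Section 2 applies the main theorems to $F_p$. Sections 3 and 4 prove the lower and upper bounds, and Section 5 evaluates the parameter that appears in them. The appendices contain three deferred proofs and the streaming implementation.

### 1.1 Preliminaries

We assume $n\le m\le N$ and $1/N\le\epsilon\le1/2$, and that $\|f\|_1\le m$ after every update. Let $\mathcal F=\{f\in\mathbb N^n:\|f\|_1\le m\}$. As in [6], a function $g:\mathbb Z\to\mathbb R_{\ge0}$ is *decreasing* if it is even, $g(0)=0$, and it is nonincreasing on the positive integers. We normalize $g(1)=1$ and write $g(f)=\sum_dg(f_d)$.

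An algorithm outputs an estimate after each update. It is a *robust $(1\pm\epsilon)$-approximation* [4] if, against every adversary who sees the earlier outputs, all estimates lie in $(1\pm\epsilon)g(f)$ with probability at least $2/3$.

In both the upper and the lower bounds, the algorithm has an oracle for $g$ and a private read-only random string, and neither counts as space. Against polynomial-time adversaries, a pseudorandom function can replace the string.

"With high probability" means with probability $1-N^{-c}$, for any desired constant $c$. The notation $O^*$ hides a factor $\epsilon^{-O(1)}2^{O(\sqrt{\log N\log\log N})}$.

### 1.2 Our results

For $F\ge1$, let
$$\sigma_F=\max\{|\mathrm{supp}(f)|:f\in\mathcal F,\ g(f)\le F\},\qquad\sigma=\sigma_1.\tag{1}$$
For fixed streams and constant $\epsilon$, the space complexity is $\sigma$ up to logarithmic factors [6]. Robust turnstile algorithms are governed by a different optimization problem:
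$$\tau=\max\{|\mathrm{supp}(f)|:f\in\mathcal F,\ g(f)\le|\mathrm{supp}(f)|^{1/3}\}.\tag{2}$$
Let $\bar g(y)=\frac1y\sum_{x=1}^yg(x)$.

**Theorem 1.** *Let $g$ be decreasing and $N\ge m^2$. For every $y\in[m]$, a robust turnstile $(1\pm\frac12)$-approximation to $g(f)$ needs*
$$\Omega\left(\frac1{\sqrt{\log m}}\min\left\{n,\ \frac my,\ \frac1{g(y)\sqrt{\bar g(y)}}\right\}\right)$$
*bits. In particular, if $xg(x)$ is nondecreasing for $x\geq 1$, it needs $\Omega(\tau/\log m)$ bits.*

**Theorem 2.** *Every decreasing $g$ has a robust turnstile $(1\pm\epsilon)$-approximation using $O^*(\tau)$ bits.*

**Theorem 3.** *Every decreasing $g$ has a robust insertion-only $(1\pm\epsilon)$-approximation using $\sigma\cdot\mathrm{poly}(\epsilon^{-1}\log m)$ bits.*

The constants do not depend on $g$, and the adversary in Theorem 1 runs in polynomial time.

Here is the intuition for the cube root. Suppose that one item in $s$ has frequency $1$, so that $s$ samples suffice for a fixed stream. A sample of size $\lambda s$ withstands about $\lambda^2s$ rounds of adaptive queries. A replacement sample with little memory per item needs about $s^2$ rounds to infer the frequencies that it missed. The old sample lasts long enough only if $\lambda\ge\sqrt s$, which makes the space $s^{3/2}$. This is no better than storing the support exactly when the constraint in (2) holds.

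### 1.3 Background

The general methods for making an algorithm robust [3, 4, 20] pay a power of the stream length, or of the number of times the answer changes substantially. For negative moments that number is polynomial in $m$ even without deletions.

Gribelyuk, Lin, Woodruff, Yu, and Zhou [17, 18] gave robust turnstile algorithms for $F_p$ with $0\le p\le2$, for Bernstein functions, and for functions with an approximate triangle inequality. Negative moments fall outside these classes, since $g(1)$ can far exceed $g(y)+g(y+1)$. On long streams we know no earlier robust algorithm for them that improves on storing $f$. The dependence of robust $F_2$ estimation on $\epsilon$ is studied in [15].

Kaplan, Mansour, Nissim, and Stemmer [22] first separated robust from ordinary streaming. Their problem was designed for the purpose and encrypts adaptive queries in the bounded storage model. Separations are also known for search problems [7], and fingerprinting codes have been used to attack linear sketches for the support size [16].

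Our attack follows the plan of [22] and uses an interactive fingerprinting code in the style of [25, 26]. The new point is that frequencies themselves supply the encryption. Its security is a variant of the needle problem [1], and our analysis draws on [5, 21, 24].

The algorithm also builds on earlier ideas.

- Hiding a sample by differential privacy comes from [2, 20]. Charging privacy only to affected items, and only for positive answers, comes from [11, 12].
- Training a learner on its mistakes is the principle of [19]. A hierarchy of learners on nested time blocks comes from [17].
- Our sampled stacks are related to [9, 14].
- Theorem 3 is a short application of the tree mechanism [8, 13], used as in [10].

The main new ingredient in Theorem 2 is a learner whose hypothesis is stored only as a sample and whose memory does not grow with its number of mistakes.

## 2 The frequency negative moments

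Let $g(x)=|x|^{-a}$ for a fixed $a>0$. Then $\sigma=\Theta(\min\{n,m^{a/(a+1)}\})$ by [6]. Section 5 shows that $\tau$ is within a constant factor of $\max_y\min\{n,m/y,y^{3a/2}\}$, so
$$\tau=\Theta\left(\min\{n,m^{3a/(3a+2)}\}\right).$$
If $a\le1$, then $xg(x)$ is nondecreasing and Theorems 1 and 2 match. If $a>1$, then $\bar g(y)=\Theta(1/y)$, and we apply Theorem 1 with $y=\lceil m^{2/(2a+3)}\rceil$.

**Corollary 1.** *Fix $a>0$ and $\epsilon\le1/2$, and let $m^2\le N\le m^{O(1)}$. The space needed to approximate $F_{-a}$ is $\min\{n,m^e\}\cdot m^{\pm o(1)}$, with $e$ as follows.*

| Model | Exponent $e$ |
|---|---|
| Fixed stream [6] | $\frac a{a+1}$ |
| Robust, insertion-only | $\frac a{a+1}$ |
| Robust, turnstile, $a\le1$ | $\frac{3a}{3a+2}$ |
| Robust, turnstile, $a>1$ | between $\frac{2a+1}{2a+3}$ and $\frac{3a}{3a+2}$ |

The robust turnstile exponent exceeds $a/(a+1)$ for every $a>0$. The support size is a decreasing sum with $\tau=1$. Hence, for small fixed $\epsilon$, the harmonic mean has the same exponent as $F_{-1}$, namely $3/5$.

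We leave the exact exponent open for $a>1$. Our attack uses negative frequencies, so the case in which deletions are allowed but $f$ stays nonnegative is also open.

## 3 Lower bounds for robust decreasing sums

The adversary gives each item a secret key. It can later move the item to frequency $1$ by sending the key again, hidden among random updates. The following lemma, proved in Appendix A, says that a small machine does not notice this for a typical item.

**Lemma 1.** *Let $J$ and $\Sigma$ be finite sets. A deterministic machine has at most $2^W$ states. Its initial state is a function of $k\in\Sigma^J$ that takes at most $2^S$ values. At step $t\in[T]$ it reads $c_t\in\Sigma^J$, changes state, and outputs $G$ bits, by a rule that may depend on $t$.*

*Let $\nu$ be the law of the entire output when all $k_d$ and $c_{t,d}$ are independent and uniform. Let $\nu_{d,B}$ be its law when $c_{t,d}$ is replaced by $k_d$ for $t\in B$. Suppose that $B_d$ contains each $t\in[T]$ independently with probability at most $\gamma$, and put $A=\lceil1/\gamma\rceil$. Then*
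$$\sum_{d\in J}\mathbb E\,\mathrm{TV}(\nu,\nu_{d,B_d})^2\le81\left(S+2\gamma^2(T+A)(W+GA)\right).$$

**Proof of Theorem 1.** Let $K=10^4$, let $c>0$ be a sufficiently small constant, and set
$$\gamma=K\bar g(y),\qquad T=\left\lfloor\frac c{\gamma^2\log m}\right\rfloor,\qquad w=\left\lfloor\min\left\{c\sqrt{T/\gamma},\ n,\ \frac m{2y}\right\}\right\rfloor.$$

*A degenerate case.* Suppose that $w\gamma<K$. Then either $\min\{n,m/y\}=O(1/g(y))$ or $\bar g(y)=\Omega(1/\log m)$. In both cases it suffices to prove an $\Omega(u)$ bound, where $u=\min\{n,m/y,1/g(y)\}$.

This follows, as in [6], from a communication problem. Alice gives frequency $y$ to a subset of $\lfloor u/20\rfloor$ items, and Bob increments one item. Then $g(f)\le1/20$ if his item is in her set, and $g(f)\ge1$ otherwise. The linear one-way lower bound for Index [23] applies.

From now on $w\gamma\ge K$, which implies $\gamma\le1/2$ and $\gamma T\ge1$. Let
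$$G=\left\lfloor\min\left\{\frac{\bar g(y)}{g(y)},\ \frac nw,\ \frac m{2yw}\right\}\right\rfloor\ge1,\qquad D=Gw.$$
Up to a constant, $D$ is at least the bound in the theorem. We show that the following adversary defeats any algorithm with $S\le cD$ bits. Put
$$\Sigma=\{y+1,\dots,2y\},\qquad\omega(q)=\min\{q,\ \gamma/K,\ \gamma-q\},\qquad\psi(q)=\frac{\omega(q)}{q(1-q)}\le2.$$

> **Algorithm 1: the adversary.** Split $[D]$ into $G$ groups of size $w$. For each $d\in[D]$, draw a uniform key $k_d\in\Sigma$ and send $(d,1-k_d)$. Give $d$ score $0$, and independently declare it *live* with probability $1/2$. Then make $T$ sweeps. A sweep plays the following round with each group in turn.
>
> 1. Draw $q$ uniformly from $[0,\gamma]$. For each $d$ in the group draw $b_d\sim\mathrm{Bernoulli}(q)$. If $d$ is live and $b_d=1$, let $c_d=k_d$. Otherwise draw $c_d$ uniformly from $\Sigma$.
> 2. Send all the updates $(d,c_d)$. Let $a=1$ if the estimate is now at least $w\gamma/32$, and $a=0$ otherwise. Then send all the updates $(d,-c_d)$.
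> 3. To the score of each live $d$ in the group add $a\psi(q)(b_d-q)$, rounded to a multiple of $1/T$. If the score exceeds $100\sqrt{\gamma T}$, then $d$ is *dropped* and is no longer live.

At all times $\|f\|_1\le2yD\le m$. Since $\bar g(y)\ge1/y$, we have $T\le y^2$, so there are at most $D(2T+1)\le m^2$ updates.

*Few items are dropped.* Let $J$ be the set of items that are not live at the start. Condition on $J$, the algorithm's random string, all values of $q$, and all random choices made for items outside $J$. The algorithm and the adversary together then form a machine as in Lemma 1. A step is a sweep and the outputs are the bits $a$. The state consists of the algorithm's memory and the scores, so $W=O(D\log m)$.

For $d\in J$, let $B_d$ be the set of sweeps in which $b_d=1$. Let $\mathcal E_d$ be the set of output sequences for which the score of $d$, computed from $B_d$, would at some time exceed the threshold.

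The law $\nu_{d,B_d}$ describes the attack modified so that $d$ is live forever. An attack in which $d$ starts live agrees with this modification until $d$ is dropped. Whether $d\in J$ is a fair coin independent of everything else. Therefore
$$\Pr(d\text{ is dropped})=\mathbb E\left[1_{d\in J}\,\nu_{d,B_d}(\mathcal E_d)\right].$$

Under $\nu$ the outputs are independent of $B_d$. Given the outputs, the unrounded score is a sum of independent centered terms of total variance at most $4\gamma T$. Rounding changes it by at most $1$. Kolmogorov's inequality gives $\mathbb E\,\nu(\mathcal E_d)\le4/99^2$.

We have $A\le2T$ and $GA\le D$, so the bound in Lemma 1 is $O(cD)$. By Cauchy–Schwarz, the expected number of dropped items is at most $4D/99^2+O(\sqrt c\,D)\le D/100$.

Fix a group in which at most $w/100$ items are dropped in expectation. By Markov's and Chebyshev's inequalities, with probability at least $0.9$ it starts with at least $3w/8$ live items and loses at most $w/8$. It then always has at least $w/4$ live items.

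*Many rounds are misses.* Consider the $T$ rounds of this group. Call $q$ *low* if $q\le\gamma/K$ and *high* if $q\ge\gamma-\gamma/K$. A round is a *miss* if $q$ is low and $a=1$, or if $q$ is high and $a=0$.

Let $X_t=a\psi(q)\sum_{d\text{ live}}(b_d-q)$ be the total unrounded score awarded in round $t$. Condition on the past, and let $h(q)=\Pr(a=1\mid q)$. Differentiating the product measure gives
$$\mathbb E\Big[a\sum_{d\text{ live}}(b_d-q)\,\Big|\,q\Big]=q(1-q)h'(q).$$
Integration by parts then gives
$$\mathbb EX_t=\frac1\gamma\int_0^\gamma\omega h'=\frac1\gamma\left(\int_{\rm high}h-\int_{\rm low}h\right)=\frac1K-\Pr(\text{miss}).$$
Thus $X_t+1_{\rm miss}$ has conditional mean $1/K$ and conditional second moment at most $10w\gamma$. Since $w\gamma\le cT$, Chebyshev's inequality shows that these variables sum to at least $0.9T/K$ with probability $0.99$.

On the other hand, the dropping rule guarantees
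$$\sum_tX_t\le w\left(100\sqrt{\gamma T}+4\right)\le104cT\le0.4T/K.$$
So with probability $0.99$ there are at least $T/(2K)$ misses.

*Some miss is an error.* Evaluate $g(f)$ at the moment $a$ is read. Call a round *atypical* in either of two cases:

- $q$ is low and $g(f)\ge w\gamma/48$;
- $q$ is high, at least $w/4$ items of the group are live, and $g(f)<w\gamma/16$.

An item with $c_d=k_d$ has frequency $1$. An item with uniform $c_d$ contributes at most $2\bar g(y)$ in expectation. Items outside the group have $|f_d|\ge y$. Hence, for low $q$,
$$\mathbb E\,g(f)\le w\gamma/K+2w\bar g(y)+Dg(y)\le4w\gamma/K.$$
By Markov's inequality, the first case has probability at most $192/K^2$.

For high $q$ and at least $w/4$ live items, the number of live items with $b_d=1$ is binomial with mean at least $w\gamma/8\ge K/8$. By Chebyshev's inequality, the second case has probability at most $32/K^2$. So, except with probability $448/K<0.05$, fewer than $T/(2K)$ rounds are atypical.

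Altogether, with probability above $0.8$ some round is a typical miss with at least $w/4$ live items. In that round the estimate lies outside $(1\pm\frac12)g(f)$. This proves the first claim.

If $xg(x)$ is nondecreasing, then $\bar g(y)\le(1+\ln y)g(y)$. The second claim now follows from (6) in Section 5. ∎

## 4 The algorithm and its correctness

We describe the algorithm as if it could store everything, although it measures sets only through samples. Appendix B shows that storing the sampled parts is enough. Throughout, $c_0$ denotes a sufficiently large constant.

### 4.1 Counting with a hidden sample

Let $\mathcal U$ be a set of size $N^{O(1)}$. A *sample at rate $\rho$* is a set $\xi$ containing each element of $\mathcal U$ independently with probability $\rho$. A random object is *$(\eta,\delta_0)$-private* if $\Pr(E\mid\xi)\le e^\eta\Pr(E\mid\xi')+\delta_0$ for every event $E$ about it and all $\xi,\xi'$ differing in one element.

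The next two lemmas are versions of results in [2, 11, 12]. Appendix B proves them in the form we need.

**Lemma 2.** *Let $N^{-O(1)}\le\eta\le1/10$, and let $Q\subseteq\mathcal U$ be $(\eta,N^{-c_0})$-private. With high probability,*
$$\big||Q\cap\xi|-\rho|Q|\big|\le3\eta\rho|Q|+O(\eta^{-1}\log N).$$

A *client*, who does not see $\xi$, adaptively asks $N^{O(1)}$ *tests* of the form "is $|Q|>z$?" or "is $|Q|<z$?". A yes *charges* every element of $Q$. A no is free.

**Lemma 3.** *Let $H,R\ge1$ and $N^{-O(1)}\le\delta\le1$. Suppose that no tested set contains an element that already has $R$ charges. At rate*
$$\rho=\min\left\{1,\ \frac{c_0\sqrt R\log^2N}{\delta^2H}\right\}$$
*the tests can be answered from the numbers $|Q\cap\xi|$ so that, with high probability:*

1. *every test with $\big||Q|-z\big|\ge\delta\max\{|z|,H\}$ is answered correctly;*
2. *each of $N^{O(1)}$ sets $Q$ chosen by the client, tested or not, has $|Q\cap\xi|\le2\rho(|Q|+H)$.*

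We also use a simple *cascade* to remove promises. Suppose that for each $F=F_0,2F_0,4F_0,\dots$, up to a known bound on a quantity $C$, we have a structure that returns $C\pm\epsilon F/8$ provided it is asked only when $C\le F$. Start at the top, and move from $F$ to $F/2$ while the answer is at most $F/4$ and $F>F_0$. Every promise is kept. The last answer either has error at most $\epsilon C$ or comes from the scale $F_0$.

### 4.2 Replacing an old sample

Fix an interval $I$ of $\kappa\le m$ integers and a number $D\le n$, and put $P=6D\kappa$. The structures below see every update but answer only at certain times, called *queries*. We are promised that $|\mathrm{supp}(f)|\le D$ at each query.

A *cell* is a pair $(d,v)\in[n]\times\mathbb Z$. It is *lit* if $f_d-v\in I$. Let $\Phi$ be the indicator vector of the lit cells. The frequency vectors at two queries differ in at most $2D$ items, so their vectors $\Phi$ and $\Phi'$ satisfy
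$$\|\Phi-\Phi'\|_2^2=\|\Phi-\Phi'\|_1\le P.\tag{3}$$

A *target* is a set $X$ of cells that may change adaptively between queries. At most $P$ cells ever belong to it, and no cell returns after leaving. Its cells have distinct names in a set of size $N^{O(1)}$. To *sample the target* is to sample the names and be told, at each query, which sampled names are in $X$ and which of those are lit.

**Lemma 4.** *Let $1\le H\le P$. There is a structure that, with high probability, answers every query with the number $C$ of lit cells in $X$, to within $\epsilon(C+H)$. It uses $O^*((P/H)^{3/2})$ bits and $O(\log^2N)$ samples of the target, each at rate $O^*(P^{1/2}H^{-3/2})$.*

**Proof.** By the cascade, it suffices to achieve error $\epsilon H/8$ under the promise $C\le H$, where now $H\le2P$. Set
$$L=\left\lceil\sqrt{\frac{\log N}{\log\log N}}\right\rceil,\qquad B=\lceil N^{1/L}\rceil,\qquad\Delta=\frac{\epsilon H}{c_0(100L)^L\log N},$$
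$$\theta_k=(100L)^{L-k}\Delta,\qquad r=\lceil5P/\Delta\rceil,\qquad R=\lceil280\,rBH/\Delta\rceil.$$
Both $r$ and $R$ are $O^*(P/H)$.

*Classes.* We divide $X$ into classes $j=0,1,\dots$, one for each $j$ with $P_j:=2^{-j}P\ge\Delta$. A cell enters $X$ in class $0$. Once it has received at least $R$ charges in its class, it moves to the next class at the end of the query. Cells that leave the last class are ignored.

We show by induction that at most $P_j$ cells ever enter class $j$, and that fewer than $\Delta$ are ignored. Each class is counted separately and the answers are added. Fix $j$, and from now on let $X$ denote class $j$ (or its indicator vector) and $C$ its number of lit cells.

*Levels.* The class has $L$ levels, each with a prediction $\pi_k$. Level $L$ is the *teacher*, and $\pi_L=C$.

Each level $k<L$ is a *pupil*. It keeps a stack of at most $r$ tokens on every cell, and a number $b$. If $h$ is the vector of stack heights, then its *value* is $\mu=\langle h,\Phi\rangle/r$ and its prediction is $\pi_k=\mu+b$. Number the queries from $0$. At each query divisible by $B^k$, level $k$ is replaced by a *new* pupil with empty stacks. The teacher never counts as new.

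Every teacher and pupil has its own instance of Lemma 3, with $R+4$ in place of $R$ and $\delta=\Delta/(c_0H)$. The teacher samples the target. A pupil samples its tokens, with $rH$ in place of $H$. We assume that the conclusions of Lemma 3 hold.

A test on the lit cells or lit tokens then compares a prediction with any number of size $O(H)$, correctly up to $\Delta/2$. A level *measures* its value or prediction by lowering a threshold in steps of $\Delta/2$ until the first yes. This has error at most $\Delta$ and uses one yes. A two-sided comparison is a pair of tests, stopped at the first yes.

> **Algorithm 2: one query for one class.**
>
> 1. **Trim.** Each pupil does the following. While a test says that it has more than $4rP$ tokens, it pops every nonempty stack. Then, while a test says that more than $4rH$ tokens lie on lit cells, it pops every nonempty lit stack.
> 2. **Speak.** Let $k$ be the lowest level that is not new. Level $k$ measures $\pi_k$ and obtains $z$. For $\ell=k+1,\dots,L$, level $\ell$ tests whether $|\pi_\ell-z|>(\ell-k)\theta_k$. At the first yes, level $\ell$ *objects*, and the measurement and tests are repeated with $k=\ell$. When no level objects, output $z$.
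> 3. **Correct.** Consider each level $\ell$ below the final speaker. A new pupil sets $b=z$. Any other pupil tests whether $s(z-\pi_\ell)>\theta_\ell/4$ for a sign $s=\pm1$. On a yes it makes an *update*: it measures its value as $\hat\mu$, sets $b=z-\hat\mu$, and replaces $h$ by $h+s(\Phi-\Phi')$, clipped to $[0,r]$. Here $\Phi'$ is the lit vector at the query when it last set $b$.
>
> Pushing onto a full stack discards its bottom token. Tokens with at least $R$ charges are deleted after each round of pops in Step 1 and at the end of Step 3.

Each loop in Step 1 ends within $r$ rounds of pops. Afterwards the pupil has at most $5rP$ tokens, of which at most $5rH$ are lit. The thresholds in Steps 2 and 3 are $O(H)$, and a level receives at most four yes answers there per query. So the charge limit of Lemma 3 is respected.

If $k$ is the final speaker, then the teacher either spoke or did not object. Hence
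$$|z-C|\le(L-k)\theta_k+\Delta\le L\theta_k.\tag{4}$$
There are $O(\log N)$ classes, so the total error is at most $O(L\theta_1\log N)+\Delta\le\epsilon H/8$. It remains to prove the bound on the class sizes.

*Every objection causes an update.* Suppose that level $\ell$ objects to a number spoken by level $k$. Level $\ell-1$ spoke that number or accepted it. Therefore
$$|\pi_\ell-\pi_{\ell-1}|\ge\theta_k-2\Delta\ge\theta_{\ell-1}-2\Delta.$$
One of these two predictions is at distance at least $\theta_{\ell-1}/2-\Delta$ from the final output. That level is not new. It is not the final speaker either, so it lies below the final speaker and makes an update in Step 3.

*Pupils make few updates.* Let $U=\lceil13rP_j/\Delta\rceil\le14rP_j/\Delta$. We claim that no pupil reaches $U$ updates.

Consider the run up to the first time one does, or the whole run if none does. During its life, a teacher or pupil is the first speaker at most $B$ times and has at most $B$ pupils directly below it. So it objects at most $(B+1)U$ times, and it receives at most $10BU$ yes answers in Steps 2 and 3.

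Suppose that some pupil reaches $U$ updates, and consider its potential $\Psi=\|h-rX\|_2^2$. We account for all changes in $\Psi$.

(a) *Changes of the target.* Each cell contributes at most $r^2$ to $\Psi$. The initial potential and all entries into and exits from $X$ therefore contribute at most $2r^2P_j$.

(b) *Deletions.* Deleting a token raises $\Psi$ by at most $2r$. We pay for this at $2r/R$ per charge. The charges in Steps 2 and 3 cost at most
$$10BU\cdot5rH\cdot2r/R\le Ur\Delta/2.$$

(c) *Trims.* Popping a stack of height $h_0\ge1$ changes $\Psi$ by at most $-h_0$, plus $2r$ if its cell is in $X$. Suppose that a round of pops follows a test that charged $Z$ tokens. Then $Z\ge3rP$ in the first loop and $Z\ge3rH$ in the second. Since $|X|\le P$ and $C\le H$, the potential falls by at least $Z/3$. This pays for those charges, as $R\ge6r$.

(d) *Updates.* Index the times at which the pupil sets $b$ by $i=0,\dots,U$. Let $h_i,X_i,\Phi_i$ be the vectors just before it does so, and let $e_i=\langle rX_i-h_i,\Phi_i\rangle/r$. Write $\ell$ for the pupil's level.

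By (4), the output at such a time is within $\theta_\ell/100$ of $C$. The new $b$ is therefore within $\theta_\ell/50$ of $e_i$. The test preceding update $i$, with sign $s_i$, then gives
$$s_i(e_i-e_{i-1})\ge\theta_\ell/4-\Delta-\theta_\ell/100-\theta_\ell/50\ge\Delta.$$
We also have the identity
$$r(e_i-e_{i-1})=\langle rX_i-h_i,\Phi_i-\Phi_{i-1}\rangle+\langle r(X_i-X_{i-1})-(h_i-h_{i-1}),\Phi_{i-1}\rangle.$$
By (3), at most $PU$ tokens are ever pushed. So the last terms have total absolute value at most $2rP_j+2PU$.

Clipping does not increase $\Psi$. By (3) again, update $i$ changes $\Psi$ by at most $P-2s_i\langle rX_i-h_i,\Phi_i-\Phi_{i-1}\rangle$. The updates together therefore contribute at most
$$-2Ur\Delta+4rP_j+5PU\le-Ur\Delta+4rP_j.$$

Adding (a) through (d) gives $0\le\Psi\le6r^2P_j-Ur\Delta/2$. This contradicts the choice of $U$ and proves the claim.

The teacher thus receives at most $10BU$ yes answers, each charging at most $H$ cells. At most $10BUH/R\le P_j/2$ cells move to the next class, which completes the induction.

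*Space.* The teacher's rate is $O^*(\sqrt R/H)$. A pupil's rate is $O^*(\sqrt R/(rH))$, and it has $O(rP)$ tokens. By Lemma 3, each level stores $O^*(\sqrt R\,P/H)=O^*((P/H)^{3/2})$ sampled elements. ∎

### 4.3 Tent functions

Lemma 4 allows only $P$ cells over the whole run, whereas the support of $f$ may wander through all of $[n]$. The next lemma removes this restriction. A *tent* of width $\kappa$ is a function $\Lambda(x)=\max\{0,\kappa-|x-x_0|\}$ with $x_0\in\mathbb Z$.

**Lemma 5.** *Let $\Lambda$ be a tent of width $\kappa$ with $\Lambda(0)=0$, and let $H\ge1$. Suppose that $|\mathrm{supp}(f)|\le D$ and $\Lambda(f)\le H$ at every query. Then $O^*(1+(D\kappa/H)^{3/2})$ bits suffice to return $\Lambda(f)\pm\epsilon H$ at all queries, with high probability.*

**Proof.** We may assume $H\le P$. Let $V=\{0,\dots,\kappa-1\}$ and $I=\{x_0-\kappa+1,\dots,x_0\}$. Then $\Lambda(x)=|\{v\in V:x-v\in I\}|$.

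Number the queries from $1$, with the start of the stream as query $0$, and let $J=\lceil\log_2N\rceil$. At query $i$, for $0\le k\le J$, let $i_k$ be the largest multiple of $2^k$ strictly below $i$. Let $f^k$ be the frequency vector at query $i_k$. Call $(d,v)\in[n]\times V$ *$k$-lit* if $f_d-f^k_d-v\in I$. Since $\Lambda(0)=0$, this requires $f_d\ne f_d^k$.

We keep a set $K_k$ of excluded pairs, which is emptied whenever $i_k$ changes. Let $A_k$ count the $k$-lit pairs outside $K_k$. The set $K_J$ stays empty, so $A_J=\Lambda(f)$. Put
$$E_k=\left(\mathrm{supp}(f^k-f^{k+1})\times V\right)\cup K_k\cup K_{k+1}.$$
A pair outside $E_k$ contributes equally to $A_k$ and $A_{k+1}$. Hence
$$A_{k+1}=A_k-\#\{k\text{-lit pairs in }E_k\setminus K_k\}+\#\{(k+1)\text{-lit pairs in }E_k\setminus K_{k+1}\}.\tag{5}$$

While $i_k$ is fixed, we treat the two sets in (5) as targets. The pair $(d,v)$ names the cell $(d,f_d^k+v)$ in the first and the cell $(d,f_d^{k+1}+v)$ in the second. We apply Lemma 4 to each, with accuracy $\beta=\epsilon/(10J+5)$.

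At a query, estimate $A_0$ to within $\beta(A_0+H)$ using a sample of pairs at rate $\min\{1,c_0\beta^{-2}H^{-1}\log N\}$. This sample is started after the previous query and used once, so the Chernoff bound applies. Then, for $k=0,\dots,J-1$:

1. If the estimate $\hat A_k$ exceeds $3H$, add all $k$-lit pairs to $K_k$ and set $\hat A_k=0$.
2. Obtain $\hat A_{k+1}$ from (5).

We check by induction that, before Step 1,
$$|\hat A_k-A_k|\le\beta\left(A_k+(10k+1)H\right).$$
This bound implies that an exclusion happens only if $A_k\ge2H$, and that $A_k\le4H$ after Step 1. The error after Step 1 is then at most $\beta(10k+5)H$. The two counts in (5) are at most $4H$ and $A_{k+1}$. They add errors of at most $5\beta H$ and $\beta(A_{k+1}+H)$, which proves the bound for $k+1$. For $k=J$ the error is at most $\epsilon H$.

It remains to check that the targets are legal. Each exclusion adds at least $2H$ new pairs to $K_k$. At most $\Lambda(f)\le H$ of them have $f_d^k=0$, so at least half lie in $\mathrm{supp}(f^k)\times V$. It follows that $|K_k|\le2D\kappa$ and $|E_k|\le P$. While $i_k$ is fixed, the sets $E_k$, $K_k$, and $K_{k+1}$ only grow, so no pair returns to a target. ∎

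### 4.4 Decreasing sums

Take a maximizer in (1) and keep only its $u$ largest entries. The resulting vector has $g$-value at most $uF/\sigma_F$. Choosing $u=\lfloor\sigma_F/F\rfloor$, as in [6], and then $u=\lfloor\min\{\sigma_F,(\sigma_F/F)^{3/2}\}\rfloor$, gives
$$\sigma_F/F\le2\sigma,\qquad\min\{\sigma_F,(\sigma_F/F)^{3/2}\}\le2\tau.$$

Both algorithms use the cascade over $F=1,2,4,\dots$, up to the first $F\ge n$. The promise $g(f)\le F$ implies $|\mathrm{supp}(f)|\le\sigma_F$. At $F=1$ we recover $f$ exactly with $O(\sigma\log m)$ bits (Appendix B), and $\sigma\le\tau$. So it suffices to achieve error $\epsilon F/8$ at each larger scale.

Let $\eta=\epsilon/100$. On $[-m,m]$, replace values of $g$ below $\eta/n$ by zero, and round the others down to powers of $1/(1+\eta)$. The result has the form
$$g'(x)=\sum_j\alpha_j1[1\le|x|\le y_j],\qquad\alpha_j>0,\quad\sum_j\alpha_j\le1,$$
with $O(\eta^{-1}\log N)$ terms. Under the promise, $0\le g(f)-g'(f)\le2\eta F$.

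**Proof of Theorem 2.** If $\sigma_F\le2\tau$, recover $f$ exactly at scale $F$. Otherwise $(\sigma_F/F)^{3/2}\le2\tau$, and we decompose $g'$ into tents.

Let $T_{z,\kappa}(x)=\max\{0,1-|x-z|/\kappa\}$, and fix a threshold $y$. For $\kappa$ a power of two, let $\Pi_\kappa$ be the sum of $T_{z,\kappa}$ over the multiples $z$ of $\kappa$ in $[\kappa,y+1-\kappa]$. On the integers, $\Pi_1$ is the indicator of $[1,y]$, and $\Pi_\kappa=0$ for $\kappa>y$. The identity
$$T_{z,2\kappa}=\tfrac12T_{z-\kappa,\kappa}+T_{z,\kappa}+\tfrac12T_{z+\kappa,\kappa}$$
shows that $\Pi_\kappa-\Pi_{2\kappa}$ is a combination of $O(1)$ functions $T_{z,\kappa}$ near the two ends, with coefficients $\frac12$ or $1$.

Telescoping and reflecting, we write $g'$ as a sum of $O(\eta^{-1}\log^2N)$ terms $\alpha\Lambda/\kappa$. In each term $0<\alpha\le1$, and $\Lambda$ is a tent of width $\kappa$ that vanishes at $0$.

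The promise gives $\Lambda(f)\le H:=\kappa F/\alpha$. Apply Lemma 5 to each term, with $D=\sigma_F$ and accuracy $\eta$ divided by the number of terms. The total error, including rounding, is at most $3\eta F$. Since $D\kappa/H\le\sigma_F/F$, the space is $O^*(\tau)$. ∎

**Proof of Theorem 3.** We may take $N=m$, since for $\epsilon<1/m$ we can store $f$. For each scale $F$ and threshold $y_j$, sample items at rate $\rho=\min\{1,c_0\eta^{-2}F^{-1}\log^3m\}$ and count them exactly. Let $Q=\{d:1\le f_d\le y_j\}$. If $\rho=1$, we know $|Q|$.

Otherwise, regard $|Q\cap\xi|$ as a running sum of increments. Add independent Laplace noise of scale $O(\eta^{-1}\log m)$ to the sum over each dyadic time interval. The noisy sums give $|Q\cap\xi|$ to within $O(\eta^{-1}\log^3m)$ at all times, with high probability.

Fix all other randomness. A sequence of noisy sums then determines the stream. An item enters and leaves $Q$ at most once, so it affects $O(\log m)$ dyadic sums, each by at most $1$. Comparing densities shows that the sequence is $(\eta,0)$-private.

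By Lemma 2, we obtain $|Q|$ to within $3\eta|Q|+\eta F$. After weighting by $\alpha_j$, the total error, including rounding, is at most $6\eta F$.

Lemma 2 also shows that, while $|\mathrm{supp}(f)|\le\sigma_F$, the sample contains $O(\rho\sigma_F+\eta^{-1}\log m)$ items of the support. This is $\sigma\cdot\mathrm{poly}(\epsilon^{-1}\log m)$. We discard a sample that exceeds this bound. The support never shrinks, so its scale is never asked again. ∎

## 5 Computing $\tau$

The method used for $\sigma$ in [6] also applies to $\tau$. Let $t(y)=\min\{n,m/y,g(y)^{-3/2}\}$, which is at least $1$ for $y\in[m]$. The vector with $\lfloor t(y)\rfloor$ entries equal to $y$ is feasible in (2).

Conversely, let $y$ be a median of the nonzero entries of a maximizer. Then $y\tau/2\le m$ and $g(y)\tau/2\le\tau^{1/3}$. Therefore
$$\tfrac12\max_{y\in[m]}t(y)\le\tau\le3\max_{y\in[m]}t(y).\tag{6}$$

Increasing $y$ by a factor of at most two at worst halves $t(y)$. So $O(\log m)$ evaluations of $g$ determine $\tau$ to within a constant factor. The same argument, with $F/g(y)$ in place of $g(y)^{-3/2}$, approximates $\sigma_F$. Constant-factor overestimates suffice for the algorithms.

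## Appendix A. Proof of Lemma 1

We begin with a chain inequality of the kind in [21]. Let $\mathsf P\ll\mathsf Q$ be laws of a finite sequence. Write $\mathsf P_j$ and $\mathsf Q_j$ for the conditional laws of its $j$th term, and put
$$\iota=\sum_j\mathbb E_{\mathsf Q}\,\mathrm{KL}(\mathsf P_j\|\mathsf Q_j).$$
The expectations are taken under $\mathsf Q$. We claim that
$$\mathrm{TV}(\mathsf P,\mathsf Q)\le9\sqrt\iota.\tag{7}$$

Let $u_j=\sqrt{d\mathsf P_j/d\mathsf Q_j}-1$. Under $\mathsf Q$ we have $\sum_j\mathbb Eu_j^2\le\iota$ and $\mathbb E[u_j\mid\text{past}]=-\frac12\mathbb E[u_j^2\mid\text{past}]$. Separating the martingale part gives $\mathbb E|\sum_ju_j|\le\sqrt\iota+\iota/2$.

Except with probability $4\iota$, all $u_j\ge-1/2$, and then $\ln(1+u_j)\ge u_j-u_j^2$. Thus
$$\mathrm{TV}(\mathsf P,\mathsf Q)=\mathbb E\Big(1-\prod_j(1+u_j)^2\Big)_+\le4\iota+2\,\mathbb E\Big|\sum_ju_j\Big|+2\iota\le2\sqrt\iota+7\iota.$$
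Since $\mathrm{TV}\le1$, this proves (7).

Now let $M_t$ and $o_t$ be the machine's state and output at step $t$. Extend it past time $T$ by steps that keep the state and output nothing. With all inputs independent and uniform, define
$$\iota_d(t,e)=I(c_{t,d};\,o_t,\dots,o_e,M_e\mid M_{t-1}),\qquad t\le e.$$
By data processing, this is nonincreasing in $e$.

Fix $d$ and $B=\{t_1<\dots<t_r\}$, and put $t_{r+1}=T+A+1$. Cut the run just before each $t_j$. For each block, including the initial one, record its outputs and its final state.

Under $\mathsf P$, the sequence consists of $x=k_d$ followed by the records of the run that defines $\nu_{d,B}$. Under $\mathsf Q$, it consists of an independent uniform $x\in\Sigma$ followed by the records of the uniform run.

Given the earlier terms, the block starting at $t_j$ has, under $\mathsf Q$, its uniform-run law given $M_{t_j-1}$. Under $\mathsf P$ it has that law further conditioned on $c_{t_j,d}=x$. The initial block depends on $k_d$ only through $M_0$. So (7) gives
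$$\frac1{81}\mathrm{TV}(\nu,\nu_{d,B})^2\le I(k_d;M_0)+\sum_{j=1}^r\iota_d(t_j,t_{j+1}-1).\tag{8}$$
The first terms sum over $d$ to at most $S$, because the keys are independent.

For the remaining terms, shorten every gap $t_{j+1}-t_j$ to at most $A$. This can only increase them. Given $t\in B_d$, each gap length below $A$ has probability at most $\gamma$. By monotonicity, the term for length $A$ is at most the average of the terms for lengths $1,\dots,A$. The expected sum in (8) is therefore at most
$$2\gamma^2\sum_{t\le T}\ \sum_{e=t}^{t+A-1}\iota_d(t,e).$$

Fix $e$, and let $a=\max\{1,e-A+1\}$. Independence of the coordinates of $c_t$, the Markov property, and the chain rule give
$$\sum_{t=a}^e\sum_d\iota_d(t,e)\le\sum_{t=a}^eI(c_t;\,o_a,\dots,o_e,M_e\mid k,c_1,\dots,c_{t-1})\le W+GA.$$
There are at most $T+A$ values of $e$, and the lemma follows. ∎

## Appendix B. Details of the algorithm

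**Proof of Lemma 2.** Assume $\rho<1$, and write $\delta_0=N^{-c_0}$. Fix $k$, and let $p_j=\Pr(|Q|=k,\ |Q\cap\xi|=j)$. For $u\in\mathcal U$, consider the event
$$u\in Q,\qquad|Q|=k,\qquad|(Q\cap\xi)\setminus\{u\}|=j.$$
Intersecting it with $\{u\in\xi\}$ and summing the probabilities over $u$ gives $(j+1)p_{j+1}$. Doing the same with $\{u\notin\xi\}$ gives $(k-j)p_j$.

Condition on $\xi\setminus\{u\}$ and apply privacy. It follows that each of
$$\frac{(j+1)p_{j+1}}\rho\qquad\text{and}\qquad\frac{(k-j)p_j}{1-\rho}$$
is at most $e^\eta$ times the other, plus $|\mathcal U|\delta_0$. Hence
$$p_{j+1}\le e^{-\eta}p_j+|\mathcal U|\delta_0\quad\text{if }j\ge e^{2\eta}\rho k,$$
$$p_j\le e^{-\eta}p_{j+1}+|\mathcal U|\delta_0\quad\text{if }j+1\le e^{-2\eta}\rho k.$$
If $j$ is at distance $z$ from $[e^{-2\eta}\rho k,e^{2\eta}\rho k]$, then $p_j\le e^{-\eta(z-1)}+|\mathcal U|^2\delta_0$. Sum over all $j$ and $k$ for which $z$ exceeds a large multiple of $\eta^{-1}\log N$. ∎

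**Proof of Lemma 3.** If $\rho=1$, answer exactly. Otherwise let $\eta=\delta/20$, let $\lambda$ be a large multiple of $\eta^{-1}\log N$, and let $\alpha=1/(8\lambda\sqrt R)$. Answer "is $|Q|>z$?" with yes with probability
$$\left(1+e^{-\alpha(|Q\cap\xi|-\rho z)}\right)^{-1}.$$
For the other kind of test, reverse the sign of the exponent.

Fix the client's randomness, and let $\xi$ and $\xi'$ differ in one element $u$. Only tests with $u\in Q$ are affected. For such a test, let $p$ be the probability of yes under $\xi$, and let $Y$ be the likelihood ratio of the answer under $\xi'$ and $\xi$. Then $e^{-\alpha}\le Y\le e^\alpha$. Under $\xi$ we have $\mathbb EY=1$ and
$$\mathrm{Var}\,Y\le\frac{(2\alpha\min\{p,1-p\})^2}{p(1-p)}\le8\alpha^2p.$$
Taylor's theorem gives $\mathbb EY^\lambda\le1+11\lambda^2\alpha^2p$. Since $Y^\lambda\ge1/e$,
$$\mathbb E\left[Y^\lambda\left(1-\frac1{2R}\right)^{1_{\rm yes}}\right]\le1+\frac{11p}{64R}-\frac p{2eR}\le1.$$

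The product of these factors is a supermartingale, and $u$ is charged at most $R$ times. So the likelihood ratio of the whole transcript has $\lambda$th moment at most $2$. The transcript is therefore $(\eta,2e^{-\eta(\lambda-1)})$-private.

Lemma 2 now applies to every set the client chooses, which gives the second conclusion. With high probability, each answer agrees with the comparison of $|Q\cap\xi|$ and $\rho z$ unless they differ by $O(\alpha^{-1}\log N)$. After division by $\rho$, this error and the sampling error total at most $0.15\,\delta|Q|+\delta H/2$. That is less than $\big||Q|-z\big|$ for the tests in the first conclusion. ∎

**Applying Lemma 3.** Consider a run of the algorithm with unlimited memory, stopped after a sufficiently large polynomial number of tests. Fix one instance of Lemma 3. The stream, the excluded sets, the classes, and the stacks are determined by its answers and by randomness independent of its sample. So the adversary and the rest of the algorithm form a legal client. A union bound covers all $N^{O(1)}$ instances.

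It remains to compute the numbers $|Q\cap\xi|$ in small space. The implementation below agrees with the unlimited run as long as the size bounds in Lemma 3, and the Chernoff bounds for the single-use samples, hold. Sample membership is read from the random string.

**Sparse recovery.** The sums $\sum_dx_dd^i$ for $0\le i<2s$, taken modulo a prime between $4m$ and $8m$, determine any $s$-sparse $x\in[-2m,2m]^n$. This deterministic linear sketch takes $O(s\log m)$ bits. Sparsity is needed only when it is decoded.

**Teachers.** For each sampled cell of the target, a teacher stores its class and its number of charges. Both can be updated from the test answers and from whether the cell is lit.

**Pupils.** For each sampled token on a cell $(d,v)$, a pupil stores:

- the item $d$ and the current value of $f_d-v$;
- whether the cell was lit when $b$ was last set;
- the number of tokens above it;
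- its number of charges.

These data determine the effect of every push and pop on that token. Lower tokens have at least as many charges as higher ones, so deletions remove a bottom segment of a stack and do not affect the surviving records.

New tokens are sampled as follows. Let $f'$ be the frequency vector when $b$ was last set. Update $i$ pushes onto cells $(d,f_d-x)$ if its sign is positive, and onto cells $(d,f'_d-x)$ if it is negative, where $x\in I$ and $f_d\ne f'_d$. Name such a token $(i,d,x)$. Whether it is pushed, and its initial record, depend only on the sign, on $x$, and on $f_d-f'_d$.

While waiting for update $i$, the pupil keeps a sparse recovery sketch of $f-f'$, restricted to items $d$ for which some name $(i,d,x)$ is sampled. At a query, the set $\{i\}\times\mathrm{supp}(f-f')\times I$ has size at most $P$. By Lemma 3, the sketch fits in the space already allowed for tokens.

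**The targets of Lemma 5.** Each value of $i_{k+1}$ corresponds to at most two values of $i_k$. When $i_{k+1}$ takes a new value, we start the samples for both.

Each sample keeps a sparse recovery sketch of $f-f^{k+1}$ and, from its own query $i_k$ onward, one of $f-f^k$. Both are restricted to items that have a sampled pair. It also lists its sampled pairs in $K_k$ and $K_{k+1}$. Decoding the sketches identifies the sampled pairs that are $k$-lit, that are $(k+1)$-lit, or that lie in $E_k$. This is all that exclusions and queries require.

Every set involved has size at most $P$. By Lemma 3, a sample at rate $\rho$ needs $O(\rho P\log N)$ bits, which is $O^*((P/H)^{3/2})$. The single-use sample for $A_0$ is maintained in the same way, with a sketch of $f-f^0$.
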